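# The Limits of Motif-Preserving Null Models for Graphs and Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Null models for networks usually keep the degrees or the joint degrees of the data. Richer models also keep the counts of small connected subgraphs, or motifs. This work studies the micro-canonical models that preserve exactly the degrees, or the joint degrees, together with the numbers of (not necessarily induced) copies of a fixed finite family of motifs.

Call a graph motif *complex* if it is not a star, and call a motif of undirected or directed hypergraphs *complex* if its incidence graph is not a tree of diameter at most three. We prove that a single complex motif makes the model intractable in the worst case, even though the observed network is given. First, unless NP = RP, no polynomial-time algorithm samples the ensemble, or even finds a member that is not isomorphic to its input. Second, it is NP-hard to tell a $p$-value equal to 1 from one below $2^{-n^\varepsilon}$ on $n$ vertices, for some $\varepsilon>0$. Last, connecting the ensemble can require swaps of $n^\varepsilon$ edges.

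For graphs and undirected hypergraphs, the count of every other motif is a function of the joint degrees. In these two settings, the joint degree model therefore cannot be refined by any motif count without becoming intractable.

## 1 Introduction

A feature of a network is judged by comparing the network with random ones that share some of its properties. The more a null model preserves, the more explanations it can exclude. This has led to a hierarchy of models, which starts from the degrees, continues with the joint degrees, and then adds the counts of small subgraphs [2–6]. Preti, Fazzone, Petri, and De Francisci Morales [1] built the first two levels for directed hypergraphs. They are the configuration model (DHCM) and the model that preserves the joint out-in degree tensor, or JOINT (DHJM). In their experiments the JOINT explains much that the degrees do not, but some deviations remain. One would like to know what else can be preserved.

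The first two levels have a convenient structure. Swaps of two edges connect all graphs or bipartite graphs with given degrees [7, 8], and the resulting chains were recently shown to mix in polynomial time [9, 10]. Restricted swaps of two edges connect the networks with given joint degrees [1, 11].

Beyond these levels, obstacles are known for particular constraints. Devanny, Eppstein, and Tillman [12] proved that it is NP-hard to decide whether a joint degree matrix has a realization with a given number of triangles, and likewise for the $dK$-series with $d\ge3$. Erdős and Miklós [13] proved hardness for second-order degree sequences. These results concern finding a first network, whereas the user of a null model already has one. Closest to our setting, Preti, De Francisci Morales, and Riondato [14] showed that swaps of bounded size do not connect the bipartite graphs with given degrees and a given number of butterflies (4-cycles). Their theorem leaves open larger moves, samplers that are not Markov chains, and other motifs.

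This work proves a hardness theorem for every fixed finite family of motifs that contains a complex one. It covers simple graphs, hypergraphs, and directed hypergraphs, with either the degrees or the joint degrees preserved. Given a Boolean formula, we construct an observed network whose ensemble consists of its own isomorphism class and one further class, of the same size, for each satisfying assignment. Worst-case hardness of sampling and of hypothesis testing follows. For graphs and undirected hypergraphs, we also determine exactly which families admit swaps of bounded size.

Several ingredients have precedents. Number partitioning has been encoded in degree sequences before [15, 16], and planting a known solution is standard for "another solution" problems [17]. Sets with equal power sums are the subject of the Prouhet–Tarry–Escott problem [18], and degrees are known to force the structure of split graphs [19]. Two difficulties are specific to our problem. A single motif count must force the shape of the whole network, and all the other counts must agree between the observed network and solutions that the reduction does not know.

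## 2 Motif-Preserving Null Models

We consider three kinds of *networks*, all with labeled vertices.

- A *graph* is simple and undirected.
- A *hypergraph* is identified with its incidence graph $G\doteq(L,R,D)$. The left vertices $L$ are the nodes and the right vertices $R$ are the hyperedges. Hyperedges may be repeated.
- A *directed hypergraph* is represented as in [1]. Each edge has direction $+1$ (head) or $-1$ (tail), and a pair may carry both. Heads or tails may be empty. The degree of a vertex is the pair formed by its in- and out-degree.

All maps between networks respect sides and directions. The *joint degrees* record the number of edges, in each direction, between each two degree classes. For directed hypergraphs this is the JOINT. The *co-occurrence* $c_G(u,v)$ is the number of common neighbors of $u$ and $v$, ignoring directions.

A *pattern* is a network with at most one edge per pair of vertices, and a *motif* is a connected pattern. The *count* $\mathsf{emb}(F,G)$ is the number of injective maps from $F$ to $G$ that send edges to edges. It equals the number of copies of $F$ up to a constant factor.

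**Definition 1 (Complex motif).** Ignoring directions, a *star* is a tree of diameter at most 2, and a *double star* is a tree of diameter at most 3. A graph motif is *complex* if it is not a star. A motif of hypergraphs or directed hypergraphs is *complex* if it is not a double star.

**Null model.** Fix a finite family $\mathcal F$ of motifs. We consider three properties of an observed network $\mathring G$:

- **P1:** the degree of every vertex;
- **P2:** the joint degrees;
- **P3:** the count $\mathsf{emb}(F,\mathring G)$ of every $F\in\mathcal F$.

The model with *degree base* preserves P1 and P3. The model with *joint base* preserves P1–P3. The *ensemble* $\mathcal Z$ is the set of networks on the vertex set of $\mathring G$ with the preserved properties, and it carries the uniform distribution. For directed hypergraphs and $\mathcal F=\varnothing$, these are the DHCM and DHJM ensembles in bipartite form.

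In the undirected settings, the count of a star is a function of P1. Write $(x)_p\doteq x(x-1)\cdots(x-p+1)$. In a hypergraph, the double star with $p$ further edges at its central node and $p'$ at its central hyperedge has count

$$\sum_{(u,\alpha)\in D}(d_u-1)_p\,(d_\alpha-1)_{p'},\tag{1}$$

where $d$ denotes the degree. This is a function of P2. Thus, for graphs and undirected hypergraphs, motifs that are not complex add nothing to the joint base.

## 3 Results

Throughout, the kind of network, the base, and the finite family $\mathcal F$ are fixed, and $n$ is the number of vertices. Section 5 describes the construction, and the appendices contain the proofs.

### 3.1 Structure of the Ensembles

For a 3-CNF formula $\varphi$, let $|\varphi|$ be its number of variables and clauses, and let $\#\varphi$ be its number of satisfying assignments.

**Theorem 1.** *Suppose that $\mathcal F$ contains a complex motif. There is a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to a network $\mathring G$ and two vertices $u,v$ with the following properties.*

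1. *The ensemble $\mathcal Z$ of $\mathring G$ splits into exactly $1+\#\varphi$ isomorphism classes, all of the same size.*
2. *The co-occurrence $c_G(u,v)$ is constant on the class of $\mathring G$ and strictly smaller on all the other classes.*
3. *Each network in the class of $\mathring G$ differs in at least $|\varphi|$ edges from each network in the other classes.*

The complex motif need not contain a cycle. For graphs it can be the path with three edges, and for hypergraphs a path with four edges in the incidence graph.

### 3.2 Sampling and Hypothesis Testing

Consider the test of whether two vertices co-occur more than expected. Its $p$-value is $\Pr_{G\in\mathcal Z}[c_G(u,v)\ge c_{\mathring G}(u,v)]$. For the network of Theorem 1, this equals $1/(1+\#\varphi)$.

**Corollary 1.** *Suppose that $\mathcal F$ contains a complex motif.*

1. *For some $\varepsilon>0$, it is NP-hard to distinguish a $p$-value equal to $1$ from one below $2^{-n^\varepsilon}$.*
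2. *Unless NP = RP, no randomized polynomial-time algorithm, given $\mathring G$, samples $\mathcal Z$ within total variation distance $0.99$.*
3. *Unless NP = RP, no such algorithm finds, with inverse polynomial probability, a member of $\mathcal Z$ that is not isomorphic to $\mathring G$ whenever one exists.*

The last statement excludes biased randomization procedures as well.

The preprint [10] proves that the lazy switch chain on graphs with any graphical degree sequence is within distance $1/4$ of uniform after $2n^8$ steps. Combined with it, Corollary 1 gives a dichotomy.

**Corollary 2.** *Assume NP $\ne$ RP. For graphs with the degree base, a polynomial-time sampler with total variation error at most $1/4$ exists if and only if every motif in $\mathcal F$ is a star.*

### 3.3 Connectivity under Swaps

A *$q$-swap* moves between two members of $\mathcal Z$ by replacing at most $q$ edges. The next result needs no complexity assumption.

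**Theorem 2.** *For graphs and undirected hypergraphs, there is a constant $q$ such that $q$-swaps connect every ensemble if and only if all motifs in $\mathcal F$ are stars or, for hypergraphs with the joint base, double stars.*

*Moreover, for all three kinds of networks, if $\mathcal F$ contains a complex motif, then for some $\varepsilon>0$ and infinitely many $n$ there are ensembles that $n^\varepsilon$-swaps do not connect.*

For butterflies with the degree base, the failure of bounded swaps is the theorem of [14]. That paper also describes two-edge swaps as sufficient when the degrees and the number of three-edge paths are preserved. This is correct for the ensemble with fixed joint degrees. Theorem 2 shows that it fails for the larger ensemble defined by the degrees and the path count alone.

## 4 Discussion

For graphs and undirected hypergraphs, every motif count is either determined by the joint degrees or intractable to preserve. The same obstruction applies to directed hypergraphs, so neither model of [1] can be extended by a motif other than a double star while admitting an efficient general sampler, unless NP = RP.

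Two further models are covered. For graphs, fixing the full census of induced subgraphs of order $k\ge3$ is equivalent to fixing all motif counts up to order $k$. The 2.5K model [4] fixes the joint degrees and the average clustering in each degree class. These averages determine the number of triangles and are constant on encoding (c) below, so the conclusions of Theorem 1 hold for that model too.

The results have limits. They are worst-case statements about exact constraints, and the hard networks have large degrees. They do not address typical data or canonical ensembles, and we prove no mixing bound for the joint base. Two cases are not fully classified. For hypergraphs with the degree base and only double stars, not all of them stars, bounded swaps fail but the complexity of sampling remains open. For directed hypergraphs, we do not classify families of double stars, whose counts can depend on the overlap between heads and tails.

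## 5 Reduction Algorithm

The reduction turns a formula into a partition problem, encodes partitions as networks, and then pads the networks. Let $k\ge4$ bound the number of vertices of the motifs in $\mathcal F$.

### 5.1 Balanced Partitions

For a set $I$ of integers, let $p_e(I)\doteq\sum_{a\in I}a^e$.

**Lemma 1.** *From $\varphi$ one can compute in polynomial time a set $A$ of integers, called items, with*
$$|\varphi|<\min A,\qquad \max A<2\min A,\qquad \max A\le|\varphi|^{O(1)},$$
*an ordered partition $\mathring P=(\mathring I_0,\dots,\mathring I_m)$ of $A$ with $m\ge2$ and parts of size at least two, and an item $a^*\in\mathring I_1$, such that the following holds. Let $\mathcal P$ be the set of ordered partitions $(I_0,\dots,I_m)$ of $A$ with $p_1(I_j)=p_1(\mathring I_j)$ for all $j$.*

1. *$|\mathcal P|=1+\#\varphi$, and $\mathring P$ is the only member with $a^*\in I_1$.*
2. *Every member satisfies $p_e(I_j)=p_e(\mathring I_j)$ for all $j$ and $0\le e\le k$.*
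3. *Every ordered partition with $p_2(I_j)=p_2(\mathring I_j)$ for all $j$ belongs to $\mathcal P$.*
4. *For each $e\in\{1,2\}$, the numbers $p_e(\mathring I_0),\dots,p_e(\mathring I_m)$ are distinct.*

We write $B_j\doteq p_1(\mathring I_j)$ and $S\doteq p_1(A)$. Since $\max A<2\min A$, no item is a sum of two or more items, and $B_j>\max A$.

### 5.2 Four Encodings

A *relabeling* of a network is its image under a permutation of the vertices that preserves degrees and sides.

**Definition 2 (Encoding).** An *encoding* is a family $(G_P)_{P\in\mathcal P}$ of networks with the same vertices and degrees, together with two vertices $u,v$, such that:

- **E1:** each pattern with at most $k$ vertices has the same count in all $G_P$;
- **E2:** the $G_P$ are pairwise non-isomorphic and have equally many automorphisms;
- **E3:** $c(u,v)$ is a positive constant on the relabelings of $G_{\mathring P}$ and zero on the relabelings of the other $G_P$, and networks of these two types differ in at least $|\varphi|$ edges.

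The encoding is *pinned* by some properties if the networks that share these properties with $G_{\mathring P}$ are exactly the relabelings of the $G_P$.

In each construction below, $G_P$ has one connected component for each part $I_j$.

**(a) Butterfly windmills.** Let $\Delta\doteq5S^4$. The *blade* of item $a$ is a complete bipartite graph with $\Delta-1$ nodes and $a$ hyperedges. *Hub* $j$ is an additional node that belongs to all hyperedges of the blades of $I_j$. Every hyperedge has size $\Delta$.

**(b) Triangle windmills.** Let $N$ be a sufficiently large polynomial in $S$. The blade of $a$ is a clique on $Na$ vertices. Hub $j$ is adjacent to all vertices of the blades of $I_j$.

**(c) Anchored windmills.** Add to each $I_j$ an *anchor* item $3S-B_j$, and proceed as in (b) with $N=1$. All hubs have degree $3S$.

**(d) Punctured cliques.** Let $\Lambda\doteq p_2(A)$, $\lambda_j\doteq p_2(\mathring I_j)$, and $N\doteq10\Lambda^2$. Define
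$$b_j\doteq\Big\lfloor N\sqrt{3\Lambda-\lambda_j}\Big\rfloor,\qquad g_j\doteq N^2(3\Lambda-\lambda_j)-b_j^2,$$
$$\Theta\doteq6(m+1)\Lambda N^2,\qquad d\doteq20\Theta^3.$$
Component $j$ is a clique on $d+1$ vertices, from which we delete the edges of some vertex-disjoint bicliques. These are one $K_{Na,Na}$ for each $a\in I_j$, one *anchor* $K_{b_j,b_j}$, and $g_j$ copies of $K_{1,1}$.

In all cases, $v$ is a vertex of the blade or biclique of $a^*$, chosen on the node side in (a). The vertex $u$ is hub 1 in (a) and (b), and a vertex of the anchor of part 1 in (c) and (d).

**Lemma 2.** *These four families are encodings. They are pinned, respectively, by*

- *(a) the degrees and the number of butterflies;*
- *(b) the degrees and the number of triangles;*
- *(c) the degrees, the joint degrees, and the number of triangles;*
- *(d) the degrees and the number of three-edge paths.*

### 5.3 Padding

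To *pad* a graph, we add $x$ vertices adjacent to all other vertices. To pad a hypergraph, we add $x$ left and $y$ right vertices, each adjacent to the whole opposite side, in both directions in the directed case. Such vertices are *universal*, and the original network is the *core*.

Fix a motif $F$ with at most $k$ vertices. For graphs, let $\Phi_i(G)\doteq\sum_U\mathsf{emb}(F[U],G)$, where $U$ ranges over the $i$-sets of vertices of $F$. For hypergraphs, directed or not, define $\Phi_{i,j}$ in the same way from the sets with $i$ left and $j$ right vertices.

**Lemma 3.** *Let $G$ have $n$ vertices, and pad it with $x\doteq(2n)^k+k+1$ and $y\doteq(k+1)x^{k+1}+k+1$. Every network with the same degrees and the same count of $F$ as the padded network is the padding of a core $G'$. This core has the degrees of $G$ and the same value of every $\Phi_i$, or of every $\Phi_{i,j}$.*

**Algorithm 1.** *Input:* a formula $\varphi$. *Output:* the observed network $\mathring G$.

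1. Compute $A$ and $\mathring P$ by Lemma 1, and choose a complex motif $F\in\mathcal F$.
2. For graphs, build a core from $G_{\mathring P}$ as follows.
   - If $F$ has a triangle, use (b) for the degree base and (c) for the joint base.
   - If $F$ has a 4-cycle but no triangle, use (a) and join all pairs of nodes.
   - Otherwise, use (d) for the degree base and (c) for the joint base.
3. For hypergraphs, directed or not, use (a). Exchange the two sides if $F$ contains neither a butterfly nor a five-vertex path with three left vertices.
4. Pad the core as in Lemma 3.
5. For directed hypergraphs, give each edge every direction that occurs in $F$.

## References

1. G. Preti, A. Fazzone, G. Petri, G. De Francisci Morales, Higher-order null models as a lens for social systems, arXiv:2402.18470 (2024).
2. P. Mahadevan, D. Krioukov, K. Fall, A. Vahdat, Systematic topology analysis and generation using degree correlations, *SIGCOMM* (2006).
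3. R. Milo *et al.*, Network motifs: simple building blocks of complex networks, *Science* **298**, 824–827 (2002).
4. M. Gjoka, M. Kurant, A. Markopoulou, 2.5K-graphs: from sampling to generation, *INFOCOM* (2013).
5. C. Orsini *et al.*, Quantifying randomness in real networks, *Nat. Commun.* **6**, 8627 (2015).
6. L. Tabourier, C. Roth, J.-P. Cointet, Generating constrained random graphs using multiple edge switches, *ACM J. Exp. Algorithmics* **16** (2011).
7. S. L. Hakimi, On realizability of a set of integers as degrees of the vertices of a linear graph II, *J. SIAM* **11**, 135–147 (1963).
8. H. J. Ryser, *Combinatorial Mathematics* (1963).
9. W. Fu, Q. Qin, G. Wang, Spectral gap for the binary fixed-margin swap chain, arXiv:2606.22636 (2026).
10. OpenAI, Polynomial mixing of the switch chain for every graphical degree sequence, preprint, github.com/openai/math (September 2026).
11. É. Czabarka, A. Dutle, P. L. Erdős, I. Miklós, On realizations of a joint degree matrix, *Discrete Appl. Math.* **181**, 283–288 (2015).
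12. W. E. Devanny, D. Eppstein, B. Tillman, The computational hardness of dK-series, *NetSci* poster (2016). See also B. Tillman, *Graph Construction using the dK-Series Framework*, PhD thesis, UC Irvine (2019).
13. P. L. Erdős, I. Miklós, Not all simple looking degree sequence problems are easy, arXiv:1606.00730 (2016).
14. G. Preti, G. De Francisci Morales, M. Riondato, An impossibility result for Markov chain Monte Carlo sampling from micro-canonical bipartite graph ensembles, arXiv:2308.10838 (2023).
15. H. Hulett, T. G. Will, G. J. Woeginger, Multigraph realizations of degree sequences: maximization is easy, minimization is hard, *Oper. Res. Lett.* **36**, 594–596 (2008).
16. A. Deza, A. Levin, S. M. Meesum, S. Onn, Optimization over degree sequences, arXiv:1706.03951 (2017).
17. T. Yato, T. Seta, Complexity and completeness of finding another solution and its application to puzzles, *IEICE Trans. Fundamentals* **E86-A**, 1052–1060 (2003).
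18. G. H. Hardy, E. M. Wright, *An Introduction to the Theory of Numbers*, Chapter XXI.
19. P. L. Hammer, B. Simeone, The splittance of a graph, *Combinatorica* **1**, 275–284 (1981).
20. L. Lovász, *Large Networks and Graph Limits* (AMS, 2012), Chapter 5.
21. J. T. Schwartz, Fast probabilistic algorithms for verification of polynomial identities, *J. ACM* **27**, 701–717 (1980).

# Supplementary Material

## A Proofs

In this appendix and the next, "const" denotes a quantity determined by the degrees.

### A.1 Proof of Lemma 3

The degrees force the added vertices to be universal. Hence the network is the padding of a core $G'$ with the degrees of $G$.

Classify the embeddings of $F$ by the set of vertices sent to the core. If $F$ is a graph with $f$ vertices, its count in the padded network is $\sum_i(x)_{f-i}\Phi_i(G')$. If $F$ has $f_L$ left and $f_R$ right vertices, its count is
$$\sum_j(y)_{f_R-j}\sum_i(x)_{f_L-i}\,\Phi_{i,j}(G').$$
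A number $\sum_{t\le k}c_t(x)_t=c_0+x(c_1+(x-1)(c_2+\cdots))$ with integers $0\le c_t<x-k$ determines every $c_t$ by repeated division. Each $\Phi$ is at most $(2n)^k<x-k$, and each inner sum is less than $y-k$. The count therefore determines all the values $\Phi$. ∎

### A.2 Proof of Theorem 1

**Counts in uniform hypergraphs.** Suppose that all hyperedges of $G$ have size $\Delta$. Let $c_{\alpha\beta}$ be the size of the intersection of hyperedges $\alpha$ and $\beta$, and let $\mathsf b(G)$ be the number of butterflies. Summing over ordered pairs,
$$\sum_{\alpha\ne\beta}c_{\alpha\beta}=\text{const},\qquad\sum_{\alpha\ne\beta}c_{\alpha\beta}(c_{\alpha\beta}-1)=4\mathsf b(G).\tag{2}$$

Consider a butterfly-free pattern with two right vertices and at most three left vertices. Its count is $\sum_{\alpha\ne\beta}g(c_{\alpha\beta})$ for a polynomial $g$. If one of its right vertices has at most one neighbor, then $g$ is affine: place that neighbor first, either inside or outside the intersection. Otherwise the pattern is the five-vertex path, and $g(c)=c\big((\Delta-1)^2-(c-1)\big)$.

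By (2), the path has count $\text{const}-4\mathsf b(G)$, and all the other such patterns have constant count. Patterns with at most one vertex on some side also have constant count.

**The ensemble.** Let $\widehat G$ be the result of applying to $G$ the operations that Algorithm 1 applies to $G_{\mathring P}$. We claim that
$$\mathcal Z=\{\widehat G: G\text{ is a relabeling of some }G_P\}.\tag{3}$$

Each operation expresses the count of a pattern in its output as a fixed linear combination of counts of patterns, with no more vertices, in its input. By E1, every network on the right of (3) satisfies P1 and P3. For the joint base we use only (a) and (c). Their members have equal joint degrees, by uniformity in (a) and by Lemma 2 in (c), and the operations preserve this equality. This proves one inclusion.

For the other, take a member of $\mathcal Z$, and let $G'$ be its core, given by Lemma 3.

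*Graphs, $F$ has a triangle.* Every other three-vertex pattern has constant count, so $\Phi_3$ determines the number of triangles of $G'$. For the joint base, the joint degrees of $G'$ can be read from those of its padding. Apply Lemma 2(b) or 2(c).

*Graphs, $F$ has no triangle and no 4-cycle.* Since $F$ is connected and not a star, it contains a three-edge path. Each four-vertex set of $F$ induces such a path, two disjoint edges, or a star with isolated vertices. The last two types have constant count. Hence $\Phi_4$ determines the number of three-edge paths of $G'$, which equals
$$\sum_{ww'\in E(G')}(d_w-1)(d_{w'}-1)-3\,\mathsf t(G'),\tag{4}$$
where $\mathsf t$ counts triangles. For the degree base, apply Lemma 2(d). For the joint base, the sum in (4) is fixed, so $\mathsf t(G')$ is fixed, and Lemma 2(c) applies.

*Graphs, $F$ has a 4-cycle but no triangle.* Let $e(\cdot)$ count the edges of $G'$ inside a set. The degrees satisfy
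$$2e(L)-2e(R)=\sum_{w\in L}d_w-\sum_{w\in R}d_w=|L|(|L|-1).$$
Thus $L$ is a clique and $R$ is independent. The edges between them form a uniform hypergraph $G$ with the degrees of (a). Classifying embeddings by the vertices sent to $R$ writes $\Phi_4(G')$ as a sum of counts of four-vertex patterns in $G$. The butterfly occurs among them, since $F$ has an induced 4-cycle, and all the others have constant count. So $\Phi_4$ determines $\mathsf b(G)$, and Lemma 2(a) applies.

*Hypergraphs.* If $F$ contains a butterfly, then $\Phi_{2,2}(G')=\text{const}+\gamma\,\mathsf b(G')$ with $\gamma>0$. Otherwise $F$ has a cycle of length at least six or is a tree of diameter at least four, so it contains a five-vertex path. By symmetry, assume that the path has three left vertices. Then $\Phi_{3,2}(G')=\text{const}-\gamma\,\mathsf b(G')$ with $\gamma>0$. In both cases Lemma 2(a) applies.

*Directed hypergraphs.* If $F$ uses one direction, the degrees forbid the other, and the previous case applies. Otherwise, some vertex of $F$ meets edges of both directions. By symmetry, say it is a left vertex.

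Let $D^+$ and $D^-$ be the sets of pairs that carry each direction in $G'$. The pattern formed by this vertex and these two edges has count $\text{const}-|D^+\cap D^-|$. All other patterns with one left and two right vertices have constant count. So $\Phi_{1,2}$ fixes $|D^+\cap D^-|$ at its observed value $|D^+|=|D^-|$. Hence $D^+=D^-$, and the count of $F$ equals the count of its undirected version. The previous case applies again, which completes the proof of (3).

**The classes.** No core has a universal vertex, and when the nodes are joined into a clique, they are the vertices of degree greater than $\Delta$. Thus $\widehat G$ determines $G$ up to isomorphism. By E2, the isomorphism classes of $\mathcal Z$ correspond to the members of $\mathcal P$. If $\Gamma$ is the group of permutations preserving degrees and sides, the class of $P$ has $|\Gamma|/|\mathrm{Aut}(G_P)|$ members, which does not depend on $P$. This proves the first statement.

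The operations add a constant to $c(u,v)$ and do not reduce edge differences. The other two statements therefore follow from E3. All parameters are polynomial in $|\varphi|$. ∎

### A.3 Proof of the Corollaries

Add $|\varphi|$ unused variables to $\varphi$, and apply Theorem 1. If $\varphi$ is unsatisfiable, the $p$-value is 1. Otherwise it is less than $2^{-|\varphi|}$. Since $n\le|\varphi|^{O(1)}$, this proves the first statement of Corollary 1.

Now run either of the hypothetical algorithms on $\mathring G$. Accept if its output lies in $\mathcal Z$ and has smaller co-occurrence than $\mathring G$, which can be checked in polynomial time. We never accept an unsatisfiable formula, and we accept a large satisfiable one with at least inverse polynomial probability. Repetition gives NP = RP.

Corollary 2 follows from Corollary 1 and [10], because star counts are determined by the degrees. ∎

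### A.4 Proof of Theorem 2

If all motifs have the stated form, P3 follows from the base, and two-edge swaps suffice [1, 7, 8, 11]. If some motif is complex, apply Theorem 1 to satisfiable formulas. Leaving the class of $\mathring G$ then requires $q\ge|\varphi|/2$, which exceeds $n^\varepsilon$ for a suitable $\varepsilon$ and large formulas.

It remains to treat hypergraphs with the degree base when $\mathcal F$ contains a double star with $p,p'\ge1$ in (1). Fix $q$ and a large integer $\ell$. Choose distinct positive integers $a_1,\dots,a_\ell,b_1,\dots,b_\ell$ such that
$$\sum_{i,j}z_{ij}\,(a_i-1)_p\,(b_j-1)_{p'}\ne0\tag{5}$$
for every nonzero integer matrix $z$ with $\sum|z_{ij}|\le2q$. These requirements say that $\ell^{O(1)}$ nonzero polynomials of bounded degree do not vanish, so values of size $\ell^{O(1)}$ suffice [21].

Take disjoint bicliques, the $i$-th with $b_i$ nodes and $a_i$ hyperedges, and pick an edge $(w_i,\alpha_i)$ in each. For a permutation $\pi$, replace these edges by the edges $(w_i,\alpha_{\pi(i)})$. The resulting $\ell!$ hypergraphs have equal degrees and pairwise different joint degrees. Their vectors of motif counts take only $\ell^{O(1)}$ values, so two of them lie in the same ensemble. By (1) and (5), no $q$-swap changes the joint degrees. These two hypergraphs are therefore not connected. ∎

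## B Details of the Encodings

This appendix proves Lemma 2. We first record some facts about (d). We have $0\le g_j\le2N\sqrt{3\Lambda}$, and hence $\sum_jg_j<N^2$. Since $\lambda_j\le\Lambda-1$, it follows that $b_j^2>2\Lambda N^2$, so $b_j>N\max A$. The $b_j$ are distinct, because the $\lambda_j$ are distinct and $N>2\sqrt{3\Lambda}$. In each component, the deleted bicliques $K_{b,b}$ satisfy $\sum b^2=3\Lambda N^2$.

### B.1 Properties E1–E3

We use a standard fact [20]. The counts of all patterns with at most $k$ vertices, the counts of the connected ones, and the numbers of homomorphisms from the connected ones determine each other.

**E1.** In a windmill, a homomorphism from a connected pattern $K$ lands in one component, say component $j$. Fix the set $Z$ of vertices sent to the hub. Each component of $K-Z$ is then mapped freely into one blade. The number of homomorphisms into the blade of $a$ is a polynomial in $a$ of degree at most $k$. It is a monomial in (a), and it is given by a chromatic polynomial in (b) and (c). Summing over blades and over $Z$ gives a function of $p_0(I_j),\dots,p_k(I_j)$ and of the anchor, if any. By Lemma 1, it does not depend on $P$.

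In (d), consider the complement of component $j$. A connected bipartite pattern with $e\ge2$ vertices has $2\sum b^e$ homomorphisms into it, where the sum runs over the deleted bicliques. A non-bipartite pattern has none. These numbers do not depend on $P$. By inclusion–exclusion, neither do the pattern counts of the component itself.

**E2.** Degrees identify the item of each blade or deleted biclique, other than the copies of $K_{1,1}$. The hub degree in (a) and (b), or the anchor in (c) and (d), identifies the index of each component. Thus $G_P$ determines $P$.

The automorphisms of a windmill fix the hubs and permute each blade, or each side of it, arbitrarily. In (d), they act independently on each item or anchor biclique, on the deleted matching of each component, and on the untouched vertices of each component. Component $j$ has $d+1-2(NB_j+b_j+g_j)$ untouched vertices. In all cases the number of automorphisms does not depend on $P$.

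**E3.** In a relabeling of $G_P$, the vertices $u,v$ share a component exactly when $a^*\in I_1$, that is, when $P=\mathring P$. Their co-occurrence is then $a^*$, $Na^*-1$, $1$, and $d-1-b_1-Na^*$ in the four cases. Changing one edge changes it by at most one, which gives the distance bound in (a), (b), and (d). In (c), two distinct windmills with the same degrees attach some blade to different hubs, so they differ in at least $\min A$ edges.

By E1, all relabelings have the count listed in Lemma 2. In (c) they also have equal joint degrees, since each blade is a degree class and all hubs form one class. It remains to show that no other network has the listed properties.

### B.2 Butterfly Windmills

Let $G$ have the degrees and the number of butterflies of (a). Summing over all ordered pairs of hyperedges, define
$$\mathcal D\doteq\sum_{\alpha,\beta}c_{\alpha\beta}(\Delta-c_{\alpha\beta}),\qquad T\doteq\sum_{\alpha,\beta}\min(c_{\alpha\beta},\Delta-c_{\alpha\beta}).$$
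By (2), $\mathcal D$ has the same value as in a windmill. That value is $(\Delta-1)\kappa$, where $\kappa\doteq\sum_jB_j^2-p_2(A)\le S^2$.

From $\mathcal D\ge\Delta T/2$ we get $T\le2S^2$. Then $\mathcal D\ge\Delta T-T^2>\Delta(T-1)$, and so
$$T\le\kappa.\tag{6}$$
In particular, every $c_{\alpha\beta}$ is within $S^2$ of $0$ or of $\Delta$. The condition $c_{\alpha\beta}>\Delta/2$ is therefore an equivalence relation on the hyperedges.

For a node $w$ and a class $C$, let $x_{wC}$ be the number of hyperedges of $C$ that contain $w$. Counting the contribution of each node gives
$$T=\sum_w\Big[\Big(d_w^2-\sum_Cx_{wC}^2\Big)+\sum_Cx_{wC}(|C|-x_{wC})\Big].\tag{7}$$
Each bracket is a nonnegative integer, and it vanishes only if the neighborhood of $w$ is exactly one class. So all but $S^2$ nodes are of this form, and each class $C$ is the neighborhood of at least $\Delta-S^2$ nodes.

There are at most $S$ hubs, and there are $\Delta-1$ nodes of each degree in $A$. It follows that the class sizes are distinct elements of $A$. They sum to $S$, so they are all the elements of $A$.

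We now substitute $\sum_wx_{wC}=\Delta|C|$ and $\sum_wd_w^2=(\Delta-1)p_2(A)+\sum_jB_j^2$ in (7), and obtain
$$T=\kappa+2\sum_{w,C}x_{wC}(|C|-x_{wC}).$$
By (6), the neighborhood of every node is a union of classes. No item is a sum of several items, so each node of degree $a\in A$ is adjacent exactly to the class of size $a$. Each class needs one more node, which must be a hub. The hub degrees show that the resulting partition belongs to $\mathcal P$. ∎

### B.3 Triangle Windmills

An *open wedge* is an induced path with two edges. The number of open wedges is
$$\omega(G)=\sum_w\binom{d_w}{2}-3\,\mathsf t(G).\tag{8}$$
In this subsection $a$ ranges over $NA$, and $O^*$ hides factors polynomial in $S$. We choose the polynomial $N$ large enough for the finitely many comparisons below.

Let $G$ have the degrees of (b) and $t_0\doteq\sum_a\binom{a+1}{3}$ triangles. Let $V_a$ be the set of the $a$ vertices of degree $a$.

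**Step 1: few wrong pairs.** By (8), $G$ has as many open wedges as a windmill, namely $O^*(N^2)$. An edge $ww'$ lies in at least $|d_w-d_{w'}|$ open wedges, and distinct degrees differ by at least $N$. Hence only $O^*(N)$ edges are not inside some $V_a$.

Call a pair *wrong* if it is such an edge or a non-edge inside some $V_a$. A vertex of $V_a$ has fewer non-neighbors inside $V_a$ than neighbors outside, so there are $O^*(N)$ wrong pairs. Let $X$ be the set of vertices in more than $N^{2/3}$ wrong pairs. It contains the hubs, and $|X|=O^*(N^{1/3})$.

**Step 2: counting triangles.** Put $U_a\doteq V_a\setminus X$ and $\tau_a\doteq|V_a\cap X|$. Let $\mu_a$ count the non-edges inside $U_a$, and let $\gamma_a$ count the edges from $U_a$ to the other sets $U_{a'}$. For $w\in X$, let $x_{wa}$ be its number of neighbors in $U_a$. Summing the degrees over $U_a$ gives
$$\sum_{w\in X}x_{wa}=(\tau_a+1)(a-\tau_a)+2\mu_a-\gamma_a.\tag{9}$$

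At most $O^*(N^{5/3})$ triples have two or more vertices in $X$. The same bound holds for triples outside $X$ with two or more wrong pairs. Consequently, the triangles outside $X$ number
$$\sum_a\Big[\binom a3-\frac{\tau_aa^2}{2}-\mu_aa\Big]+O^*(N^{5/3}).$$
Those with exactly one vertex in $X$ number $\frac12\sum_{w,a}x_{wa}^2+O^*(N^{4/3})$. Writing $x^2=ax-x(a-x)$ and using (9), we find
$$\mathsf t(G)=t_0-\frac12\sum_{w,a}x_{wa}(a-x_{wa})-\frac12\sum_aa\gamma_a+O^*(N^{5/3}).$$
Since $\mathsf t(G)=t_0$, it follows that
$$\sum_{w,a}\min(x_{wa},a-x_{wa})+\sum_a\gamma_a=O^*(N^{2/3}).\tag{10}$$

**Step 3: rounding.** For $w\in X$, let $J_w\doteq\{a:x_{wa}>a/2\}$. By (10), $d_w=p_1(J_w)+O^*(N^{2/3})$. Both $d_w$ and $p_1(J_w)$ are multiples of $N$, so they are equal. In particular, $J_w=\{a\}$ for $w\in V_a\cap X$.

By (9) and (10), each $a$ belongs to at least $\tau_a+1$ of the sets $J_w$, and hence to the set of some hub. The hub degrees sum to $NS$, so the sets of the hubs partition $NA$. This gives a member of $\mathcal P$ and a windmill $G_0$ with the degrees of $G$. By (10) and the definition of $X$, the neighborhoods of each vertex in $G$ and $G_0$ differ in $O^*(N^{2/3})$ elements.

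**Step 4: exact equality.** Suppose that $G$ is obtained from $G_0$ by deleting $e$ edges and adding $e$ edges. Each edge of $G_0$ lies in at least $N-1$ triangles, so at least $e(N-1)/3$ triangles are lost. Non-adjacent vertices of $G_0$ have at most one common neighbor in $G_0$, so at most $e\cdot O^*(N^{2/3})$ triangles are gained. Since $\mathsf t(G)=\mathsf t(G_0)$, we conclude that $e=0$. ∎

### B.4 Anchored Windmills

Let $a$ range over the items and anchors, and let $V_a$ be the class of degree $a$. The joint degrees force each $V_a$ to be a clique whose vertices have one further neighbor each, namely a hub. They also forbid edges between hubs.

If hub $w$ has $x_{wa}$ neighbors in $V_a$, there are $\sum_a\binom a3+\sum_{w,a}\binom{x_{wa}}2$ triangles. This reaches the observed value only if each $V_a$ is attached to a single hub. Each anchor exceeds $2S$, so each hub receives exactly one anchor. The other items at the hub of anchor $j$ then sum to $B_j$. ∎

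### B.5 Punctured Cliques

Let $G$ have the degrees and the number of three-edge paths of (d). Define the *deficit* $\delta_w\doteq d-d_w\ge0$, so that $\sum_w\delta_w=\Theta$. Let $Q\doteq\sum_{ww'\in E(G)}\delta_w\delta_{w'}$.

By (4) and (8), the number of three-edge paths is $\text{const}+Q+\omega$. The observed graph has $Q\le\Theta^2$ and $\omega\le\Theta d/2$. Therefore
$$\omega(G)\le\Theta^2+\Theta d/2\le\Theta d.\tag{11}$$

**Step 1: finding the cliques.** Let $\omega_w$ be the number of open wedges containing $w$. It equals the number of non-edges inside the closed neighborhood of $w$ plus the number of edges leaving it. Call $w$ *good* if $\delta_w=0$ and $\omega_w\le12\Theta$. By (11), at most $d/4+\Theta<d$ vertices are not good. Call the closed neighborhood of a good vertex a *cluster*. It has $d+1$ vertices.

If distinct clusters $C,C'$ intersect, there are at least $d$ pairs between $C\cap C'$ and $C'\setminus C$. Each is an edge leaving $C$ or a non-edge inside $C'$, which is impossible because $d>24\Theta$. So the clusters are disjoint. The number of uncovered vertices is a multiple of $d+1$ and is less than $d$. Hence there are $m+1$ clusters, and they partition the vertices.

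**Step 2: no edges between clusters.** Let $M$ be the graph of non-edges inside clusters, and let $\xi$ be the number of edges between clusters. Summing degrees gives $|E(M)|=\Theta/2+\xi$. Moreover, $|E(M)|\le12\Theta(m+1)\le12\Theta^2$, so each pair in $M$ has at least $d-1-12\Theta^2$ common neighbors in $G$. Thus
$$\omega(G)\ge(\Theta/2+\xi)(d-1-12\Theta^2).$$
Since $d=20\Theta^3$, this contradicts the first bound in (11) unless $\xi=0$.

**Step 3: an exact formula.** The degree of $w$ in $M$ is now $\delta_w$. Counting the common neighbors of the pairs in $M$ gives
$$\omega(G)=\sum_{ww'\in E(M)}\big(d+1-\delta_w-\delta_{w'}+c_M(w,w')\big)=\text{const}+3\,\mathsf t(M).$$
Let $\delta(C)$ be the total deficit of cluster $C$. Its average over the clusters is $6\Lambda N^2$, and
$$Q=\frac12\sum_C\delta(C)^2-\frac12\sum_w\delta_w^2-\sum_{ww'\in E(M)}\delta_w\delta_{w'}.$$
Since $\sum_{ww'\in E(M)}(\delta_w^2+\delta_{w'}^2)=\sum_w\delta_w^3$, we obtain
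$$Q+\omega=\text{const}+\frac12\sum_C\big(\delta(C)-6\Lambda N^2\big)^2+\frac12\sum_{ww'\in E(M)}(\delta_w-\delta_{w'})^2+3\,\mathsf t(M).$$
The last three terms are nonnegative and vanish for the observed graph. They therefore vanish for $G$.

**Step 4: reading the partition.** For each deficit $b>1$, the $2b$ vertices with that deficit span a $b$-regular triangle-free subgraph of $M$. By the equality case of Mantel's theorem, it is $K_{b,b}$. It is connected, so it lies in one cluster. The vertices of deficit 1 span a matching.

In each cluster these bicliques satisfy $\sum b^2=3\Lambda N^2$, so each cluster contains exactly one anchor. Suppose that the cluster of anchor $j$ has item set $I_j$ and $g_j'$ matching edges. Then
$$N^2p_2(I_j)+g_j'=N^2\lambda_j+g_j,\qquad0\le g_j,g_j'<N^2.$$
Hence $p_2(I_j)=\lambda_j$ and $g_j'=g_j$. By Lemma 1, the partition belongs to $\mathcal P$, and $G$ is a relabeling of its encoding. ∎

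## C Details of the Balanced Partitions

### C.1 A Template with Equal Moments

We need sets with equal moments and no unintended subset sums. Put $r\doteq15$, $w\doteq120$, and $h\doteq rw+1$.

**Lemma 4.** *There are an integer $s>w$, depending only on $k$, and disjoint $s$-sets $T_1,\dots,T_r\subset\mathbb Q^h$ with the following properties.*

1. *For every polynomial $f$ of degree at most $k$, the sum $\sum_{x\in T_i}f(x)$ does not depend on $i$.*
2. *Each $T_i$ contains $w$ of the first $h-1$ unit vectors, called its ports. All the other points, called private, have distinct nonzero last coordinates.*
3. *Let $\sigma$ be the sum of the last coordinates over $T_1$. If the last coordinates of a set $Z$ of private points sum to $0$, then $Z$ is empty. If they sum to $\sigma$, then $Z$ is the set of private points of one $T_i$.*

*Proof.* Let $H$ be a large integer. For $x\in\{1,\dots,H\}^h$, let $\mu(x)$ be the vector of the $K$ monomials of degree at most $k$. Let $\rho_t$ be the largest point probability of a sum of $t$ independent copies of $\mu(x)$, with $x$ uniform. Then $\rho_t$ is non-increasing in $t$, and $\rho_t\ge(tH^k)^{-K}$.

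Let $J\doteq rkK+1$. Some $t\in\{w,8w,\dots,8^{J-1}w\}$ satisfies
$$\rho_{8t}\ge H^{-1/r}\rho_t.\tag{12}$$
Otherwise $\rho_{8^Jw}<H^{-kK-1/r}$, which is false for large $H$. Put $s\doteq4t$, and note that $s$ is bounded independently of $H$.

Draw $r$ lists $T_i$ of $s$ independent uniform points. Call the first $w$ points of each list its ports, and the others private. Let $\mathcal E$ be the event that all lists have the same sum of $\mu$. If $\nu$ is the law of this sum, then Jensen's inequality, the Cauchy–Schwarz inequality, and (12) give
$$\Pr[\mathcal E]=\sum_y\nu(y)^r\ge\Big(\sum_y\nu(y)^2\Big)^{r-1}\ge\rho_{2s}^{\,r-1}\ge H^{-1+1/r}\rho_t^{\,r-1}.\tag{13}$$

Let $\psi(x)$ be the determinant formed by the $h-1$ ports and $x$. It is linear in $x$ and vanishes on the ports. Put $\sigma\doteq\sum_{x\in T_1}\psi(x)$. On $\mathcal E$, the private points of every list have $\psi$-sum $\sigma$. We exclude three kinds of bad events:

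- two private points have the same value of $\psi$;
- $\sigma=0$;
- a set $Z$ of private points, containing some but not all of those of a list $T_i$, has $\psi$-sum $0$ or $\sigma$.

Consider an event of the third kind, and choose a reference list $T_{i_0}$ with $i_0\ne i$. In each other list, if $Z$ contains more than half of the private points, rewrite their $\psi$-sum as $\sigma$ minus the sum over the remaining private points. Express $\sigma$ through $T_{i_0}$.

On $\mathcal E$, the event thus implies an equation $\psi(\sum_xc_xx)=0$ with fixed integer coefficients. It involves only the ports, the list $T_{i_0}$, and at most $s/2$ private points of each other list. Some private point of $T_i$ has coefficient $\pm1$, so the left side is a nonzero polynomial of degree $h$. By the Schwartz–Zippel lemma [21], it vanishes with probability at most $h/H$.

Condition on the points involved. Each of the other $r-1$ lists still has at least $s/2-w\ge t$ free points, so $\mathcal E$ has conditional probability at most $\rho_t^{r-1}$. The bad event and $\mathcal E$ therefore occur together with probability at most $hH^{-1}\rho_t^{r-1}$. The same bound holds for the first two kinds, with $T_1$ as the reference list.

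The number of bad events is bounded independently of $H$. By (13), for large $H$ some outcome lies in $\mathcal E$ and avoids all of them. Since $\sigma\ne0$, the ports are linearly independent. Complete them to a rational basis by a vector with $\psi=1$, and use coordinates in this basis, so that the last coordinate is $\psi$. The union of the private points of $c$ lists has sum $c\sigma$, and all three properties follow. ∎

### C.2 Proof of Lemma 1

**Planting a solution.** We assume, as usual, that $\varphi$ has at least one clause and that each clause has three distinct variables. Introduce a new variable $z$. Form the constraints $z\vee C$ for every clause $C$, and $\neg z\vee\neg x$ for every variable $x$ of $\varphi$. This system has $1+\#\varphi$ solutions. The *planted* solution sets $z$ to true and all other variables to false. Number the constraints $1,\dots,m$, starting with one of the second type.

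An *option* of a constraint is a satisfying assignment of its variables. Each constraint has between 3 and $r$ options. For each variable, list the constraints that contain it. Two options *conflict* if their constraints are consecutive in the list of a variable on which they disagree. An option has at most $8r=w$ conflicts.

Solutions correspond bijectively to conflict-free choices of one option per constraint. Only the planted solution uses the planted option of constraint 1.

**Linear forms.** Give constraint $j$ a vector $Y^{(j)}$ of $h$ indeterminates, and assign distinct template sets to its options. The option with template set $T_i$ becomes the set of linear forms $\{\langle x,Y^{(j)}\rangle:x\in T_i\}$. Its ports become single indeterminates.

For each conflict, identify the indeterminates of one unused port from each of the two options. Two options now intersect exactly when they conflict. All options of constraint $j$ have the same sum $\Sigma_j$.

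Conversely, suppose that a set of forms has sum $\Sigma_j$. Compare the coefficients of the last indeterminate of each $Y^{(j')}$. By Lemma 4, the set has no private form of a constraint $j'\ne j$, and its private forms are exactly those of one option of $j$. Its remaining members are distinct indeterminates with the same sum as the ports of that option. So the set is that option.

**Numbers.** Multiply all forms by a constant to clear denominators. List all differences of two distinct forms. Add to the list all differences between $\Sigma_j$ and the sum of an $s$-set of forms that is not an option of $j$. The list contains $M=|\varphi|^{O(1)}$ nonzero forms.

Assign values in $\{0,\dots,M\}$ to the indeterminates one at a time. Each listed form forbids at most one value of the last of its indeterminates to be assigned, so we can keep all of them nonzero.

The $n_A$ original forms now take distinct integer values, bounded in absolute value by some $V\ge1$ of polynomial size. Add $W\doteq10n_AV^2+|\varphi|$ to each value, and let $A$ be the resulting set. The bounds on $A$ hold. By Lemma 4, all options of a constraint have the same power sums $p_0,\dots,p_k$.

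Suppose that $p_e(I)=p_e(I')$ for two sets $I,I'\subseteq A$ and some $e\in\{1,2\}$. Expanding in powers of $W$, the size of $W$ forces $|I|=|I'|$, and then equality of the unshifted sums. Consequently:

$(*)$ For $e\in\{1,2\}$, a subset of $A$ with the same $p_e$ as the options of constraint $j$ is one of these options.

**The partition.** For $j\ge1$, let $\mathring I_j$ be the planted option of constraint $j$. Let $\mathring I_0$ contain the remaining items, and let $a^*$ be a private item of $\mathring I_1$.

By $(*)$, the ordered partitions with the prescribed $p_1$, or with the prescribed $p_2$, are exactly the choices of pairwise disjoint options, with the unused items in $I_0$. This proves statements 1 and 3. Statement 2 holds for $j\ge1$ by Lemma 4, and for $j=0$ by subtraction from $p_e(A)$.

Finally, $\mathring I_0$ contains private items of every constraint, so it has at least two elements. For $j\ge1$, every part other than $\mathring I_j$ contains a private item of a different constraint, and so is not an option of $j$. Statement 4 now follows from $(*)$. ∎
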